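\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\modelName}{\textsc{ReshufflE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqr}{\textit{eq}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Faithful Inductive Reasoning with Closed Convex Regions\\
Can Require $2^{\Theta(n^2)}$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inductive knowledge graph (KG) completion, one set of relation embeddings has to serve many KGs. We ask how many dimensions this takes when relations are closed convex regions, which must satisfy a set of closed path rules while remaining able to reject any triple that is not entailed. For a single KG with $n$ entities, $n-1$ dimensions are known to suffice. We show that, for a fixed base of two rules, serving all KGs with $n$ entities takes $2^{\Theta(n^2)}$ dimensions. The same is true for almost every single rule with a long body, over two or more relations. We assume no margin, no boundedness and no limit on the number of parameters. The cause is that different KGs can be unable to share dimensions: for the two rules, any $K$ members of a family of about $n!$ non-isomorphic sparse KGs need exactly $K(n-1)$ dimensions ($n\geq 7$). Conversely, for every set of closed path rules it is enough to reserve coordinates for the strongly connected components that may occur, so that $n+2$ dimensions serve all acyclic KGs with $n$ entities. For same-generation rule bases we obtain a dichotomy between $O(n^2)$ and $2^{\Theta(n^2)}$ dimensions.
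\end{abstract}

%**************************************************************************
\section{Introduction}
Region-based knowledge graph (KG) embeddings assign a vector $\tau(e)\in\mathbb{R}^d$ to every entity $e$ and a set $\eta(r)\subseteq\mathbb{R}^{2d}$ to every relation $r$. They predict $(e,r,f)$ when the concatenation $\tau(e)\oplus\tau(f)$ falls inside $\eta(r)$. Their appeal is that rules become geometric properties of the regions. Most models of this kind use closed convex regions, including BoxE \citep{boxe}, ExpressivE \citep{expressive}, octagon embeddings \citep{octagons} and {\modelName} \citep{reshuffle}. A theorem of \citet{gbs} supports this choice. For any set of closed path rules and any KG with $n$ entities, there are convex polytopes, with $d=n-1$, that satisfy the rules and predict exactly the entailed triples.

Those polytopes are built from the KG. In the inductive setting \citep{grail}, however, the regions are learned first and are then used on unseen KGs. \citet{reshuffle} accordingly call regions \emph{faithful} to a rule base if they work for every KG. They prove that {\modelName} is faithful to several classes of rule bases, exhibit a rule that their construction cannot handle, and are guided by the question of whether a practical model can deal with all sets of closed path rules. A practical model need not work for KGs of unlimited size. It would be enough if, given $n$, regions in $\mathrm{poly}(n)$ dimensions could serve all KGs with at most $n$ entities. The linear bound for a single KG makes this look attainable.

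In this paper, we show that it is unattainable for any model with closed convex regions. Consider the rule base $\cP_2$ consisting of:
\begin{align}
a(X_1,X_2)\wedge r(X_2,X_3)\wedge \bar a(X_3,X_4) &\rightarrow r(X_1,X_4)\notag\\
b(X_1,X_2)\wedge r(X_2,X_3)\wedge \bar b(X_3,X_4) &\rightarrow r(X_1,X_4)\label{eqP2}
\end{align}
Our main result is that closed convex regions need $2^{\Theta(n^2)}$ dimensions to be faithful to $\cP_2$ on all KGs with $n$ entities (Theorem~\ref{thmDense}). For $72$ entities, at least $2^{64}$ dimensions are needed. Up to the constant in the exponent, nothing improves on giving every possible KG its own block of coordinates. The bound holds for every rule base that has what we call a mirror, which includes almost every single long rule. For $\cP_2$ and a large family of sparse KGs, separate blocks are \emph{exactly} optimal (Theorem~\ref{thmSparse}). Both results come from one argument, which extracts a linear group representation from arbitrary convex regions.

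We then locate the source of this cost. For any set of closed path rules, polyhedral regions only need coordinates for the strongly connected components that may occur. All ways of connecting these components can be handled with three further coordinates (Theorem~\ref{thmComponents}). Within the class of same-generation rule bases, we determine exactly which ones need exponentially many dimensions (Theorem~\ref{thmDichotomy}). In particular, $O(n^2)$ dimensions suffice for the rule that \citet{reshuffle} could not handle.

%**************************************************************************
\section{Related Work}
\paragraph{Region-based Models}
The construction of \citet{gbs} represents entities by one-hot vectors and relations by convex hulls. We reuse it, in the language of couplings, in Theorem~\ref{thmComponents} and Proposition~\ref{propBeyond}. Later work has studied particular shapes of regions \citep{boxe,expressive,octagons} and faithful embeddings of description logic knowledge bases \citep{lacerda,boxlite}. \citet{bourgaux} compare the notions of faithfulness in use. The closest work to ours is that of \citet{reshuffle}, from whom we take the requirement that the regions be chosen before the KG. They capture acyclic and left-regular rule bases, as well as bounded inference with arbitrary closed path rules. Their negative result says that their rule graphs only exist if certain languages are regular. It does not constrain other convex regions, or models that grow with $n$.

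\paragraph{Lower Bounds on the Dimension}
\citet{gbs} show that a convex model of one knowledge base with $n$ entities can need $n-1$ dimensions. \citet{octagons} use Helly's theorem to establish limitations of coordinate-wise models. For particular scoring functions, the dimension needed to fit a given graph has been studied by \citet{dasgupta}, \citet{badreddine} and \citet{gokhale}, the latter two using sign rank. These dimension bounds are at most linear in the number of entities. Proposition~\ref{propBeyond} shows that, in our setting, no argument that relies on convexity alone can go beyond $n+1$. Our argument also uses closedness. It mixes a vanishing amount of other KGs into a given KG, and reuses this amount many times. This is similar in spirit to catalysis in quantum information \citep{catalysis}, although we use no results from that area.

%**************************************************************************
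\section{Problem Setting}
We first restrict the notion of faithfulness from \citet{reshuffle} to a given family of KGs, so that its cost can be measured.

\paragraph{Preliminaries}
Let $\cR$ be a finite set of relations and write $[n]=\{1,\dots,n\}$. A KG $\cG$ consists of a finite set of entities and a set of triples $(e,r,f)$ with $r\in\cR$, which we view as labelled edges. The \emph{type} of a path is the word formed by its labels. Paths may repeat entities. We abbreviate the closed path rule
\[
r_1(X_0,X_1)\wedge\dots\wedge r_p(X_{p-1},X_p)\rightarrow r(X_0,X_p)\qquad (p\geq 1)
\]
as $r_1\cdots r_p\to r$. A \emph{rule base} $\cP$ is a finite set of such rules. Let $L_r$ be the set of words that can be obtained from $r$ by replacing the head of a rule by its body, zero or more times. By the usual correspondence with context-free grammars \citep{ullman}, a triple $(e,r,f)$ is entailed by $\cP\cup\cG$ iff $\cG$ has a path from $e$ to $f$ whose type is in $L_r$.

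\paragraph{Capturing Triples and Rules}
Following \citet{reshuffle}, we allow an auxiliary relation $\eqr\notin\cR$ that links every entity to itself. It is not used for anything else, and its loops do not count as edges. A \emph{relation embedding} $\eta$ of dimension $d$ assigns a subset of $\mathbb{R}^{2d}$ to each element of $\cR\cup\{\eqr\}$. We call $\eta$ convex, closed or polyhedral if all these regions are. Its \emph{domain} is
\[
D=\{\bx\in\mathbb{R}^d \mid \bx\oplus\bx\in\eta(\eqr)\}.
\]
Models that do not use $\eqr$ correspond to $D=\mathbb{R}^d$. An entity embedding $\tau$ \emph{captures} the triple $(e,r,f)$ if $\tau(e)\oplus\tau(f)\in\eta(r)$. It captures $\cG$ if it maps all entities into $D$ and captures all triples of $\cG$. For a word $w=r_1\cdots r_p$, a \emph{$w$-chain} is a sequence $\bx_0,\dots,\bx_p\in D$ with $\bx_{i-1}\oplus\bx_i\in\eta(r_i)$ for all $i\in[p]$.

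\begin{definition}
The relation embedding $\eta$ \emph{captures} $\cP$ if, for every rule $w\to r$ in $\cP$ and every $w$-chain $\bx_0,\dots,\bx_p$, we have $\bx_0\oplus\bx_p\in\eta(r)$.
\end{definition}

\noindent This holds iff every entity embedding that captures a KG also captures the entailed triples. It is already forced by the KGs that consist of a single rule body.

\paragraph{Faithfulness on a Family of Knowledge Graphs}
It remains to require that triples which are not entailed can be rejected.

\begin{definition}
Let $\cF$ be a family of KGs. We call $\eta$ \emph{faithful to $\cP$ on $\cF$} if it captures $\cP$ and if, for every $\cG\in\cF$ and every triple over the entities of $\cG$ that is not entailed by $\cP\cup\cG$, some entity embedding captures $\cG$ but not that triple. We call $\eta$ \emph{exact for $\cP$ on $\cF$} if it captures $\cP$ and every $\cG\in\cF$ is captured by an entity embedding which captures only entailed triples.
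\end{definition}

\noindent When $\cF$ contains all KGs, faithfulness is the notion of \citet{reshuffle}. Exactness implies faithfulness. We write $\dim(\cP,\cF)$ for the least dimension of a \emph{closed convex} relation embedding that is faithful to $\cP$ on $\cF$. We write $\dim(\cP,n)$ when $\cF$ consists of all KGs with at most $n$ entities. Constants in asymptotic notation may depend on $\cP$ and $\cR$.

Note that the entity embedding may depend on the whole KG and on the triple to be rejected. Lower bounds on $\dim(\cP,\cF)$ therefore hold however the entity embeddings are computed.

%**************************************************************************
\section{Constructing Linear Representations from Regions}\label{secLinear}
Our lower bounds rely on parts of a KG in which a recursive rule can be applied indefinitely. Fix a relation $r$ and a finite list of \emph{contexts}, i.e.\ pairs of words $(u_i,v_i)$, for $i\in I$, such that $u_i\,r\,v_i\in L_r$.

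\begin{definition}
A \emph{ladder} with $q\geq 2$ rungs in a KG $\cG$ consists of entities $x_1,\dots,x_q,y_1,\dots,y_q$ and permutations $\pi_i$ of $[q]$, for $i\in I$, such that for all $s\in[q]$ and $i\in I$:
\begin{description}
\item[(L1)] $(x_s,r,y_s)\in\cG$;
\item[(L2)] $\cG$ has a path of type $u_i$ from $x_s$ to $x_{\pi_i(s)}$ and a path of type $v_i$ from $y_{\pi_i(s)}$ to $y_s$.
\end{description}
An entity embedding \emph{collapses} the ladder if it captures $(x_s,r,y_{s'})$ for all $s,s'\in[q]$.
\end{definition}

\begin{example}\label{exSparse}
For permutations $\alpha,\beta$ of $[n]$, let $\cG_{\alpha,\beta}$ be the KG on $[n]$ with the triples
\[
(s,r,s),\quad (s,a,\alpha(s)),\quad (\alpha(s),\bar a,s),\quad (s,b,\beta(s)),\quad (\beta(s),\bar b,s)\qquad (s\in[n]).
\]
The rule base $\cP_2$ from \eqref{eqP2} entails no further triples. For the contexts $(a,\bar a)$ and $(b,\bar b)$, we obtain a ladder with $x_s=y_s=s$ and permutations $\alpha$ and $\beta$.
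\end{example}

\noindent Now let $\cG_1,\dots,\cG_K$ be KGs, where $\cG_j$ has a ladder with $q_j$ rungs and permutations $\pi^j_i$. All ladders use the same contexts. Let $\tau_j$ be an entity embedding that captures $\cG_j$, with respect to one common relation embedding $\eta$. Let $\Omega=\{(j,s)\mid j\in[K],\ s\in[q_j]\}$ be the set of all rungs. For $\omega=(j,s)$, we write $\bx_\omega$ and $\by_\omega$ for the images under $\tau_j$ of the entities $x_s$ and $y_s$ of $\cG_j$. The next example shows how one ladder can make another collapse.

\begin{example}
Let $\eta$ be closed and convex and let it capture $\cP$. Take two ladders with two rungs each, and one context, which fixes the rungs of the first ladder and swaps those of the second. Suppose that the ladders use the same direction in space:
\[
\bx_{(1,1)}-\bx_{(1,2)}=\bx_{(2,1)}-\bx_{(2,2)}.
\]
Give weight $1-\varepsilon$ to rung $(1,2)$ and weight $\varepsilon$ to rung $(2,1)$. By convexity, the weighted average of the $\bx$-vectors is $r$-related to that of the $\by$-vectors. On the $\bx$-side, we can move weight $\varepsilon$ from $(1,2)$ to $(1,1)$ and weight $\varepsilon$ from $(2,1)$ to $(2,2)$, without changing the average. Applying the context then puts weight $\varepsilon$ back on $(2,1)$, so the move can be repeated. Eventually the $\bx$-side has weight $1-\varepsilon$ on $(1,1)$, while the $\by$-side still has weight $1-\varepsilon$ on $(1,2)$. Letting $\varepsilon\to 0$ gives $\bx_{(1,1)}\oplus\by_{(1,2)}\in\eta(r)$.
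\end{example}

\noindent To state the general principle, let $\Gamma$ be the group of permutations of $\Omega$ generated by the maps $g_i(j,s)=(j,\pi^j_i(s))$. It acts linearly on $\mathbb{R}^\Omega$ by $g\one_\omega=\one_{g\omega}$, where $\one_\omega$ is the one-hot vector of $\omega$. Let $V_j\subseteq\mathbb{R}^\Omega$ consist of the vectors that are supported on the rungs of the $j$th ladder and whose coordinates sum to $0$. This subspace is $\Gamma$-invariant and has dimension $q_j-1$. Let $V=V_1+\dots+V_K$, which is a direct sum.

\begin{proposition}\label{propLinear}
Suppose that $\eta$ is convex, has dimension $d$ and captures $\cP$. There is a $\Gamma$-invariant subspace $W\subseteq V$ with $\dim V-\dim W\leq d$, such that $\bx_\omega\oplus\by_{\omega'}$ lies in the closure of $\eta(r)$ whenever $\one_\omega-\one_{\omega'}\in W$.
\end{proposition}

\noindent Closed convex regions can thus only keep two rungs apart if the linear representation $V/W$, of dimension at most $d$, does so. Recall that $V_j$ is \emph{irreducible} if its only invariant subspaces are $\{0\}$ and $V_j$. Two such spaces are \emph{isomorphic} if some linear bijection between them commutes with every $g_i$. Both properties depend only on the permutations of the ladders involved.

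\begin{corollary}\label{corSum}
Suppose that $\eta$ is closed and convex, has dimension $d$ and captures $\cP$. If $V_1,\dots,V_K$ are irreducible and pairwise non-isomorphic, and no $\tau_j$ collapses its ladder, then $d\geq\sum_{j=1}^K (q_j-1)$.
\end{corollary}

\noindent Complete proofs of these results, and of all that follow, are given in the appendix.

%**************************************************************************
\section{Constructing Hard Knowledge Graphs}\label{secHard}
We now apply Corollary~\ref{corSum} to two families of KGs. The first gives an exact answer for $\cP_2$. The second gives the worst-case growth rate for a large class of rule bases.

\subsection{Sparse Knowledge Graphs}
We call the KG $\cG_{\alpha,\beta}$ from Example~\ref{exSparse} \emph{generic} if $\alpha$ and $\beta$ generate the symmetric or the alternating group on $[n]$.

\begin{theorem}\label{thmSparse}
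Let $n\geq 7$.
\begin{enumerate}
\item If $\cF$ consists of $K$ pairwise non-isomorphic generic KGs on $[n]$, then $\dim(\cP_2,\cF)=K(n-1)$.
\item Let $\eta$ be a closed convex relation embedding of dimension $d$ that captures $\cP_2$. For all generic KGs on $[n]$, apart from at most $d/(n-1)$ isomorphism classes, every entity embedding that captures the KG captures all $n^2$ triples $(s,r,s')$.
\end{enumerate}
\end{theorem}

\noindent By a theorem of \citet{dixon}, two uniformly random permutations of $[n]$ generate the symmetric or the alternating group with probability $1-o(1)$. An isomorphism class contains at most $n!$ of the $(n!)^2$ pairs, so $K$ can be as large as $(1-o(1))\,n!$. Moreover, the failure is typical. Fix any $\eta$ as in the second part, with $d=o(n\cdot n!)$, and draw $\alpha$ and $\beta$ at random. With probability $1-o(1)$, every entity embedding that captures $\cG_{\alpha,\beta}$ predicts all $n^2$ possible $r$-triples, although only $n$ of them are entailed.

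\subsection{Rule Bases with a Mirror}
The following definition isolates the property of $\cP_2$ that we need.

\begin{definition}
Let $u_0,u_1,v_0,v_1$ be non-empty words over $\cR$. For $z=z_1\cdots z_m\in\{0,1\}^*$, let $u_z=u_{z_1}\cdots u_{z_m}$ and $v_z=v_{z_m}\cdots v_{z_1}$. The four words form a \emph{mirror} of $\cP$ at $r$ if for all $z,z'\in\{0,1\}^*$:
\[
u_z\,r\,v_{z'}\in L_r \quad\text{iff}\quad z=z'.
\]
The \emph{size} of the mirror is $\kappa=|u_0u_1v_0v_1|-2$.
\end{definition}

\begin{example}
The words $u_0=a$, $u_1=b$, $v_0=\bar a$ and $v_1=\bar b$ form a mirror of $\cP_2$ of size $2$. They also form a mirror of $\{ar\to s,\ s\bar a\to r,\ br\to s',\ s'\bar b\to r\}$, in which every body has two atoms.
\end{example}

\begin{theorem}\label{thmDense}
If $\cP$ has a mirror of size $\kappa$, then $\dim(\cP,n)\geq 2^{k^2}$ whenever $k\geq 1$ and $n\geq\kappa(4k+4)$. Moreover, $\dim(\cP,n)=2^{\Theta(n^2)}$.
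\end{theorem}
\begin{proof}[Proof sketch]
For every binary $k\times k$ matrix $A$, we build a KG with $O(k)$ entities that has a ladder with two rungs. There are $k^2$ contexts, and context $(i,j)$ swaps the rungs iff $A_{ij}=1$. This yields $2^{k^2}$ non-isomorphic one-dimensional representations. The mirror ensures that the rules themselves do not collapse these ladders. The upper bound is given by the next proposition.
\end{proof}

\noindent A {\modelName} embedding \citep{reshuffle} has regions of the form $\{\bx\oplus\by\mid x_{\sigma_r(i)}\leq y_i\text{ for all }i\in I_r\}$, where $I_r\subseteq[d]$ and $\sigma_r:I_r\to[d]$. For rule bases with a mirror, these simple regions are as good as any closed convex regions, up to the constant in the exponent.

\begin{proposition}\label{propUpper}
For every rule base $\cP$, some {\modelName} embedding of dimension $4^n\,2^{|\cR|n^2}$ is exact for $\cP$ on all KGs with at most $n$ entities.
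\end{proposition}

\noindent Mirrors do not have to be engineered. A single long rule nearly always has one.

\begin{proposition}\label{propRandom}
Fix $\cR$ with $|\cR|\geq 2$ and $r\in\cR$. If $w$ is drawn uniformly from $\cR^\ell$, then the probability that $\{w\to r\}$ has a mirror tends to $1$ as $\ell\to\infty$.
\end{proposition}

%**************************************************************************
\section{Constructing Low-Dimensional Models}\label{secSmall}
The lower bounds combine cycles in the KG with a particular kind of recursion in the rules. We now show that restricting either of these can bring the dimension down to a polynomial.

\subsection{Restricting Cycles}
A \emph{component} of a KG is a strongly connected component, together with the triples between its entities. Let $\cF$ be a finite family of KGs. For each isomorphism type $T$ of component, let $|T|$ be its number of entities, and let $m_T$ be the largest number of components of type $T$ in a single member of $\cF$. We define $\textit{comp}(\cF)=\sum_T m_T|T|$.

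\begin{theorem}\label{thmComponents}
For every rule base $\cP$ and every finite family $\cF$, some polyhedral relation embedding of dimension $\textit{comp}(\cF)+2$ is exact for $\cP$ on $\cF$.
\end{theorem}
\begin{proof}[Proof sketch]
We impose the constraints of \citet{gbs} for all members of $\cF$ on the same coordinates. Three extra coordinates provide a budget for violating the constraints of the other KGs. This budget is released only along edges between different components, and it is additive along paths.
\end{proof}

\noindent For the families in Theorem~\ref{thmSparse}, this gives $Kn+2$ dimensions, against the optimum of $K(n-1)$. For all acyclic KGs with at most $n$ entities, it gives $n+2$. More generally, if $\cF$ consists of the KGs with at most $n$ entities whose components have at most $c\leq n$ entities, then
\[
\dim(\cP,\cF)\leq n\cdot 2^{O(c^2)}.
\]
If $\cP$ has a mirror, Theorem~\ref{thmDense} gives $\dim(\cP,\cF)\geq\dim(\cP,c)= 2^{\Omega(c^2)}$ for this family.

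The polyhedra in Theorem~\ref{thmComponents} may have many facets. For rule bases with a mirror this is unavoidable, even on acyclic KGs.

\begin{proposition}\label{propFacets}
Let $\cP$ have a mirror of size $\kappa$ at $r$, and let $m\geq 1$. Let $\eta$ be a convex relation embedding of dimension $d$ which is faithful to $\cP$ on all acyclic KGs with at most $\kappa(2m+2)$ entities. If $\eta(r)$ is an intersection of $N$ half-spaces, then $Nd^2\geq 2^m$.
\end{proposition}

\noindent For {\modelName} we have $N\leq d$, so that $d\geq 2^{m/3}$ in this situation.

\subsection{Same-Generation Rule Bases}
Fix $r\in\cR$. For a set $B$ of pairs of relations from $\cR\setminus\{r\}$, we call $\cP_B=\{a\,r\,b\to r\mid (a,b)\in B\}$ a \emph{same-generation rule base}, after the classical Datalog program. The rule base $\cP_2$ is of this form.

\begin{theorem}\label{thmDichotomy}
If $B$ is a Cartesian product $B_1\times B_2$, then $\dim(\cP_B,n)=O(n^2)$. Otherwise, $\dim(\cP_B,n)=2^{\Theta(n^2)}$.
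\end{theorem}

\noindent The first case covers the rule $r_1r_2r_1\to r_2$, for which \citet{reshuffle} show that no rule graph exists. Non-regularity of $L_r$ therefore does not by itself cause exponential growth.

%**************************************************************************
\section{Beyond Closed Convex Regions}\label{secBeyond}
Closedness is only used to pass from the closure of $\eta(r)$ in Proposition~\ref{propLinear} to $\eta(r)$ itself. The lower bounds on the dimension in Theorems~\ref{thmSparse} and~\ref{thmDense} thus hold for all convex regions, provided that a rejected triple has to lie at some positive distance from its region. Neither assumption can simply be dropped.

\begin{proposition}\label{propBeyond}
For every rule base $\cP$, there are relation embeddings of both of the following kinds that are exact for $\cP$ on all KGs with at most $n$ entities:
\begin{enumerate}
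\item of dimension $n+1$, with convex regions that need not be closed;
\item of dimension $|\cR|n^2+1$, where the region of each $r\in\cR$ is a union of $n^2$ polytopes, each defined by $n^{O(1)}$ inequalities.
\end{enumerate}
\end{proposition}

\noindent Neither construction is meant as a practical model. The first rejects triples at distance zero, and the second stores all entailed triples in every entity vector.

%**************************************************************************
\section{Conclusions}
Closed convex regions can represent any set of closed path rules on one KG in linear dimension. We have shown that this does not carry over to inductive reasoning. For rule bases with a mirror, serving all KGs with $n$ entities takes $2^{\Theta(n^2)}$ dimensions, and for $\cP_2$ there are about $n!$ sparse KGs among which no dimension can be shared. No new shape of closed convex region can therefore give a model of polynomial size that is faithful to arbitrary closed path rules.

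Our results leave several routes open. A model may restrict the rules or the cycles in the KG, compute its regions from the KG, or use non-convex regions, as bilinear models do. It may also satisfy the rules only approximately, in which case our argument does not apply. We have not determined the growth of $\dim(\cP,n)$ for every rule base. In particular, we do not know whether a rate strictly between polynomial and $2^{\Theta(n^2)}$ can occur.

%**************************************************************************
\appendix
%**************************************************************************
\section{Constructing Linear Representations from Regions}
If $\tau$ captures $\cG$, it maps every path of type $w$ to a $w$-chain. We also need the following two facts about chains.

\begin{lemma}\label{lemChains}
Let $\eta$ be convex and let it capture $\cP$.
\begin{enumerate}
\item A convex combination of $w$-chains, taken position by position, is a $w$-chain.
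\item If $w\in L_r$ and there is a $w$-chain from $\bx$ to $\by$, then $\bx\oplus\by\in\eta(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds because the regions, and hence $D$, are convex. The second follows by induction on the derivation of $w$, and is trivial for $w=r$. If the last step replaced the head of a rule by its body, delete the vectors that lie strictly inside this body. Since $\eta$ captures the rule, this gives a chain for the previous word, with the same endpoints.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propLinear}]
Define linear maps $X,Y:\mathbb{R}^\Omega\to\mathbb{R}^d$ by $X(p)=\sum_\omega p_\omega\bx_\omega$ and $Y(p)=\sum_\omega p_\omega\by_\omega$. Let
\[
W_0=\{\lambda\in V\mid X(\lambda)=0\},\qquad W=\sum_{g\in\Gamma}gW_0.
\]
Then $W$ is a $\Gamma$-invariant subspace of $V$, and $\dim V-\dim W\leq\dim V-\dim W_0\leq d$. Let $C$ be the set of pairs $(p,p')$ of probability vectors on $\Omega$ for which $X(p)\oplus Y(p')\in\eta(r)$. We establish four properties of $C$.

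\smallskip\noindent
(a) \emph{We have $(p,p)\in C$ for every probability vector $p$.}
By (L1), $\bx_\omega\oplus\by_\omega\in\eta(r)$ for all $\omega$, and $\eta(r)$ is convex.

\smallskip\noindent
(b) \emph{If $(p,p')\in C$ and $g\in\Gamma$, then $(gp,gp')\in C$.}
Fix $i\in I$. By (L2), for every $\omega$ there is a $u_i$-chain from $\bx_\omega$ to $\bx_{g_i\omega}$. For any probability vector $p$, averaging these chains with weights $p$ gives a $u_i$-chain from $X(p)$ to $X(g_ip)$. Likewise, for any probability vector $p'$ there is a $v_i$-chain from $Y(g_ip')$ to $Y(p')$. If $(g_ip,g_ip')\in C$, the two combine into a $u_irv_i$-chain from $X(p)$ to $Y(p')$, so $(p,p')\in C$ by Lemma~\ref{lemChains}. Thus $C$ is closed under each $g_i^{-1}$. As $\Gamma$ is finite, each of its elements is a product of these inverses.

\smallskip\noindent
(c) \emph{If $(p,p')\in C$, $g\in\Gamma$, $\lambda\in W_0$ and $p+g\lambda$ is non-negative, then $(p+g\lambda,p')\in C$.}
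By (b), $(g^{-1}p,g^{-1}p')\in C$. The vector $g^{-1}p+\lambda=g^{-1}(p+g\lambda)$ is non-negative, its coordinates sum to $1$, and it has the same image under $X$ as $g^{-1}p$. Hence $(g^{-1}p+\lambda,g^{-1}p')\in C$, and we apply (b) again.

\smallskip\noindent
(d) \emph{If $p$ is a probability vector, $\theta\in W$, and all coordinates of $p$ and $p+\theta$ are strictly positive, then $(p+\theta,p)\in C$.}
Write $\theta=\theta_1+\dots+\theta_l$, where each $\theta_t$ belongs to $gW_0$ for some $g\in\Gamma$. Let $\delta>0$ be the smallest coordinate that occurs in $p$ or $p+\theta$, and choose a positive integer $T\geq\sum_t\|\theta_t\|_\infty/\delta$. Starting from $p$, add $\theta_1/T,\dots,\theta_l/T$ in turn, and do this $T$ times. Every intermediate vector is within $\ell_\infty$-distance $\delta$ of the segment from $p$ to $p+\theta$, and is therefore non-negative. The claim follows from (a) and $lT$ applications of (c).

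\smallskip
Now suppose that $\one_\omega-\one_{\omega'}\in W$. Let $o$ be the uniform distribution on $\Omega$ and let $0<\varepsilon<1$. Applying (d) with $p=(1-\varepsilon)\one_{\omega'}+\varepsilon o$ and $\theta=(1-\varepsilon)(\one_\omega-\one_{\omega'})$ gives
\[
\big((1-\varepsilon)\bx_\omega+\varepsilon X(o)\big)\oplus\big((1-\varepsilon)\by_{\omega'}+\varepsilon Y(o)\big)\in\eta(r).
\]
These points converge to $\bx_\omega\oplus\by_{\omega'}$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corSum}]
Let $W$ be as in Proposition~\ref{propLinear}. It suffices to show that $W=\{0\}$. Otherwise, let $U$ be a minimal non-zero invariant subspace of $W$. The projection $U\to V_j$ commutes with $\Gamma$, so its kernel and its image are invariant. It is thus either zero or an isomorphism. Since the $V_j$ are pairwise non-isomorphic, exactly one projection is non-zero, and for this $j$ we have $U=V_j$. Then $W$ contains $\one_{(j,s)}-\one_{(j,s')}$ for all $s$ and $s'$. Since $\eta(r)$ is closed, $\tau_j$ collapses its ladder, a contradiction.
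\end{proof}

%**************************************************************************
\section{Constructing Hard Knowledge Graphs}
\subsection{Sparse Knowledge Graphs}
We use two standard facts from group theory. A $2$-transitive group of permutations of $[n]$ acts irreducibly on the vectors in $\mathbb{R}^n$ whose coordinates sum to $0$. For $n\geq7$, every automorphism of the symmetric or the alternating group on $[n]$ is conjugation by a permutation of $[n]$.

\begin{proof}[Proof of Theorem~\ref{thmSparse}]
Let $\cG_1,\dots,\cG_K$ be pairwise non-isomorphic generic KGs, with the ladders from Example~\ref{exSparse}. The symmetric and alternating groups are $2$-transitive, so each $V_j$ is irreducible.

Suppose that the spaces associated with generic KGs $\cG_{\alpha,\beta}$ and $\cG_{\alpha',\beta'}$ are isomorphic. Only the identity permutation fixes all vectors with coordinate sum $0$. Hence a group word in $\alpha,\beta$ equals the identity iff the same word in $\alpha',\beta'$ does. The assignment $\alpha\mapsto\alpha'$, $\beta\mapsto\beta'$ therefore extends to an isomorphism between the generated groups. These groups have the same order, so they are equal, and the isomorphism is conjugation by some permutation of $[n]$. That permutation is an isomorphism between the two KGs. It follows that $V_1,\dots,V_K$ are pairwise non-isomorphic.

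By Corollary~\ref{corSum}, if each $\cG_j$ is captured by an entity embedding that misses some triple $(s,r,s')$, then $d\geq K(n-1)$. This proves the second part. Since $(1,r,2)$ is never entailed, it also proves the lower bound in the first part.

For the upper bound, use $V\cong\mathbb{R}^{K(n-1)}$ as the embedding space, and let $g_a,g_b$ be the two generators of $\Gamma$. Put
\[
\eta(r)=\eta(\eqr)=\{\bx\oplus\bx\mid\bx\in V\},\quad
\eta(a)=\{\bx\oplus g_a\bx\mid\bx\in V\},\quad
\eta(\bar a)=\{g_a\bx\oplus\bx\mid\bx\in V\},
\]
and similarly for $b$ and $\bar b$. These regions are linear subspaces, and they capture $\cP_2$. Map entity $s$ of $\cG_j$ to $\one_{(j,s)}-\frac1n\sum_{s'}\one_{(j,s')}$. This map is injective and turns the two permutations of $\cG_j$ into $g_a$ and $g_b$. It thus captures exactly the triples of $\cG_j$.
\end{proof}

\subsection{Rule Bases with a Mirror}
Fix a mirror of size $\kappa$ at $r$. Let $\cA$ be a non-deterministic automaton over $\{0,1\}$ with state set $Q$, in which some states are designated as \emph{hubs}. We construct a KG $\cG(\cA)$ as follows.
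\begin{enumerate}
\item The \emph{left half} has an entity $x_q$ for each $q\in Q$. For each $q\in Q$ and $c\in\{0,1\}$, we add a path from $x_q$ through fresh entities whose type is $u_c$ without its last relation. This path is empty if $|u_c|=1$. For every transition $q\xrightarrow{c}q'$, we connect the end of this path to $x_{q'}$ by the last relation of $u_c$.
\item The \emph{right half} is built in the same way, with new entities $y_q$ and with the reversal of $v_c$ in place of $u_c$. We then reverse all its edges.
\item For every hub $h$, we add the triple $(x_h,r,y_h)$.
\end{enumerate}
This KG has $\kappa|Q|$ entities, and it is acyclic if $\cA$ is. The types of the paths from $x_q$ to $x_{q'}$ are exactly the words $u_z$ for which $\cA$ has a run on $z$ from $q$ to $q'$. The types of the paths from $y_{q'}$ to $y_q$ are the corresponding words $v_z$.

\begin{lemma}\label{lemAutomaton}
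The triple $(x_q,r,y_{q'})$ is entailed by $\cP\cup\cG(\cA)$ iff there are a word $z$ and a hub $h$ such that $\cA$ has runs on $z$ from $q$ to $h$ and from $q'$ to $h$.
\end{lemma}
\begin{proof}
A path from $x_q$ to $y_{q'}$ crosses from the left half to the right half exactly once, at some hub $h$. The types of such paths are thus the words $u_z\,r\,v_{z'}$ for which $z$ leads from $q$ to $h$ and $z'$ leads from $q'$ to $h$. Such a word is in $L_r$ iff $z=z'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmDense}]
For $A\in\{0,1\}^{k\times k}$, let $\cA_A$ have the $4k+4$ states $(s_i,\sigma)$ and $(t_i,\sigma)$, with $0\leq i\leq k$ and $\sigma\in\mathbb{Z}_2$. Its transitions are, for $i,j\in[k]$ and $\sigma\in\mathbb{Z}_2$:
\begin{align*}
(s_{i-1},\sigma)&\xrightarrow{0}(s_i,\sigma) &
(s_i,\sigma)&\xrightarrow{1}(t_j,\sigma+A_{ij})\\
(t_j,\sigma)&\xrightarrow{0}(t_{j-1},\sigma) &
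(t_0,\sigma)&\xrightarrow{1}(s_0,\sigma)
\end{align*}
The hubs are $h_\sigma=(s_0,\sigma)$. A run between consecutive visits to the hubs reads a word $z(i,j)=0^i\,1\,0^j\,1$ and leads from $h_\sigma$ to $h_{\sigma+A_{ij}}$. A word can be factorised into words $z(i,j)$ in at most one way. Hence all runs between hubs on a given word change $\sigma$ by the same amount, and no word leads from both $h_0$ and $h_1$ to the same hub. By Lemma~\ref{lemAutomaton}, $(x_{h_0},r,y_{h_1})$ is not entailed in $\cG(\cA_A)$.

Consider the contexts $(u_{z(i,j)},v_{z(i,j)})$, which do not depend on $A$. The entities $x_{h_\sigma},y_{h_\sigma}$ form a ladder with two rungs in $\cG(\cA_A)$, in which context $(i,j)$ swaps the rungs iff $A_{ij}=1$. The associated space $V_A$ is one-dimensional, hence irreducible. Generator $(i,j)$ acts on it as the scalar $(-1)^{A_{ij}}$, so different matrices give non-isomorphic spaces.

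Each $\cG(\cA_A)$ has $\kappa(4k+4)\leq n$ entities. If $\eta$ is faithful on all KGs with at most $n$ entities, each of them is thus captured by an entity embedding that does not collapse its ladder. For closed convex $\eta$, Corollary~\ref{corSum} gives $d\geq 2^{k^2}$. The upper bound follows from Proposition~\ref{propUpper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propUpper}]
By adding isolated entities, we may assume that all KGs have entity set $[n]$. First fix one KG $\cG$. For $U\subseteq[n]$ and $r\in\cR$, let $Ur$ be the set of all $f$ such that $(e,r,f)$ is entailed for some $e\in U$. We use one coordinate for each pair $(U,S)$ of subsets of $[n]$. Let $\nu$ permute the subsets of $[n]$ in a single cycle. The regions are given by:
\begin{align*}
\eta(\eqr):&\quad x_{(U,\nu(S))}\leq y_{(U,S)}\quad\text{for all $U$ and $S$},\\
\eta(r):&\quad x_{(S,\emptyset)}\leq y_{(U,S)}\quad\text{whenever } Sr\subseteq U.
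\end{align*}
In each region, every coordinate of $\by$ occurs at most once, so this is a {\modelName} embedding. A vector $\bx$ is in $D$ iff $x_{(U,S)}$ does not depend on $S$. We then denote this value by $\bx[U]$. For $\bx,\by\in D$, we have $\bx\oplus\by\in\eta(r)$ iff $\bx[S]\leq\by[U]$ whenever $Sr\subseteq U$.

Let $r_1\cdots r_p\to r$ be a rule of $\cP$, let $\bx_0,\dots,\bx_p$ be a chain for its body, and let $Sr\subseteq U$. Then $Sr_1\cdots r_p\subseteq Sr\subseteq U$, and hence
\[
\bx_0[S]\leq\bx_1[Sr_1]\leq\dots\leq\bx_{p-1}[Sr_1\cdots r_{p-1}]\leq\bx_p[U].
\]
Thus $\cP$ is captured. Let $\tau(e)[U]$ be $1$ if $e\in U$ and $0$ otherwise. If $(e,r,f)$ is entailed, then $e\in S$ and $Sr\subseteq U$ imply $f\in U$, so the triple is captured. If it is not entailed, the constraint for $S=\{e\}$ and $U=Sr$ fails.

Finally, concatenate these blocks of $4^n$ coordinates for all $2^{|\cR|n^2}$ KGs. To embed a KG, use $\tau$ in its own block and zero in all others. This works because zero vectors satisfy every constraint.
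\end{proof}

\begin{proof}[Proof of Proposition~\ref{propRandom}]
Let $t=\lfloor\ell/3\rfloor$. The factors of $w$ of length $t$ at two given distinct positions are equal with probability $|\cR|^{-t}$, even if they overlap. With probability tending to $1$, therefore, both of the following hold:
\begin{enumerate}
\item[(i)] no word of length $t$ occurs at two positions of $w$;
\item[(ii)] $r$ occurs at least twice among the positions $t+1,\dots,\ell-t$.
\end{enumerate}
Two such occurrences give factorisations $w=u_0rv_0=u_1rv_1$, with $|v_0|\neq|v_1|$, in which all four words have length at least $t$. Clearly $u_zrv_z\in L_r$ for every $z$. We show by induction on $|z|+|z'|$ that $u_zrv_{z'}\in L_r$ implies $z=z'$.

Assume that $z$ or $z'$ is non-empty. Undoing the last derivation step, we find an occurrence of $w$ in $u_zrv_{z'}$ whose replacement by $r$ gives a word in $L_r$. We refer to the copies of $u_0,u_1,v_0,v_1$ that make up $u_z$ and $v_{z'}$ as blocks. The occurrence has length at least $2t+1$, and it either contains a block or meets at most two blocks and the central $r$. It thus shares $t$ consecutive positions with some block. By symmetry, assume that this block is a copy of $u_c$.

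Since $u_c$ is a prefix of $w$, (i) implies that the occurrence starts where the block starts. The block is thus followed by $rv_c$. If another $u$-block came next, the first $t$ letters of $w$ would also occur at position $|u_c|+1$ of $w$, contradicting (i). So the block is the last one of $u_z$, and $v_c$ is a prefix of $v_{z'}$. The first block $v_{c'}$ of $v_{z'}$ then has the same first $t$ letters as $v_c$. Both are suffixes of $w$, so $c'=c$ by (i). Hence $z$ and $z'$ end with the same bit, and replacing the occurrence by $r$ removes this bit from both. The induction hypothesis gives $z=z'$.
\end{proof}

%**************************************************************************
\section{Constructing Low-Dimensional Models}
\subsection{Restricting Cycles}
A \emph{coupling} of probability vectors $p$ and $p'$ on a finite set is a distribution on pairs whose marginals are $p$ and $p'$. Given couplings of $p_{t-1}$ and $p_t$ for $t\in[l]$, there is a random sequence $(e_0,\dots,e_l)$ in which each pair $(e_{t-1},e_t)$ is distributed according to the $t$th coupling. Indeed, we can draw $e_0$ from $p_0$ and then draw each $e_t$ conditionally on $e_{t-1}$. We call this \emph{gluing} the couplings.

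\begin{proof}[Proof of Theorem~\ref{thmComponents}]
Let $\cF=\{\cG_1,\dots,\cG_K\}$. Adding disjoint components to a KG does not change what is entailed about its original entities. After doing so and renaming entities, we may assume that all $\cG_j$ have the same entity set $E$, with $|E|=\textit{comp}(\cF)$, and the same components. They then differ only in the edges between components. Let $h_j:E\to\mathbb{N}$ be constant on components and strictly increasing along the edges of $\cG_j$ that join different components.

We use vectors $\bx=p\oplus(z_0,z_1,z_2)$, where the coordinates of $p\in\mathbb{R}^E$ sum to $1$. These form an affine space, which we identify with $\mathbb{R}^{|E|+2}$. For $i,j\in[K]$, define
\[
\Psi_i(\bx)=i^2z_0-2iz_1+z_2,\qquad \tau_j(e)=\one_e\oplus h_j(e)\,(1,j,j^2),
\]
so that $\Psi_i(\tau_j(e))=(i-j)^2h_j(e)$. Let $\eta(\eqr)$ be the whole space. For $r\in\cR$, let $\eta(r)$ consist of all $\bx\oplus\by$ whose first parts $p$ and $p'$ are probability vectors, and for which, for every $i\in[K]$, some coupling $\mu$ of $p$ and $p'$ satisfies
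\begin{equation}\label{eqBudget}
\mu\{(e,f)\mid (e,r,f)\text{ is not entailed by }\cP\cup\cG_i\}\ \leq\ \Psi_i(\by)-\Psi_i(\bx).
\end{equation}
This region is a finite intersection of projections of polyhedra, and hence a polyhedron.

Let $r_1\cdots r_l\to r$ be a rule of $\cP$ and let $\bx_0,\dots,\bx_l$ be a chain for its body. Fix $i$ and glue the $l$ couplings given by \eqref{eqBudget}. If $(e_0,r,e_l)$ is not entailed by $\cP\cup\cG_i$, then some $(e_{t-1},r_t,e_t)$ is not entailed either. By the union bound, this has probability at most
\[
\sum_{t=1}^l\big(\Psi_i(\bx_t)-\Psi_i(\bx_{t-1})\big)=\Psi_i(\bx_l)-\Psi_i(\bx_0).
\]
The distribution of $(e_0,e_l)$ thus satisfies \eqref{eqBudget} for $\bx_0\oplus\bx_l$, and $\cP$ is captured.

Now let $\bx=\tau_j(e)$ and $\by=\tau_j(f)$. The only coupling is the point mass on $(e,f)$. For $i=j$, the right-hand side of \eqref{eqBudget} is $0$, so the condition holds iff $(e,r,f)$ is entailed by $\cP\cup\cG_j$. Suppose that it is entailed, so that there is a witnessing path from $e$ to $f$, and let $i\neq j$. If $e$ and $f$ lie in different components, then $h_j(f)>h_j(e)$ and the right-hand side is at least $1$. If they lie in the same component, the path stays inside that component. It is then also a path of $\cG_i$, and both sides are $0$. Hence $\tau_j$ captures exactly the entailed triples.
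\end{proof}

\noindent The next proof uses the following theorem of \citet{forster}. Let $M\in\{-1,1\}^{F\times Z}$ have spectral norm $\|M\|$. If there are vectors $\mathbf{a}_f,\mathbf{b}_z\in\mathbb{R}^d$ with $M_{fz}\langle\mathbf{a}_f,\mathbf{b}_z\rangle>0$ for all $f\in F$ and $z\in Z$, then $d\geq\sqrt{|F||Z|}/\|M\|$.

\begin{proof}[Proof of Proposition~\ref{propFacets}]
For $A\in\{0,1\}^m$, consider the automaton with states $(i,\sigma)$, for $0\leq i\leq m$ and $\sigma\in\mathbb{Z}_2$, and transitions $(i-1,\sigma)\xrightarrow{c}(i,\sigma+cA_i)$. Its hubs are $(m,0)$ and $(m,1)$. A word $z\in\{0,1\}^m$ leads from $(0,\sigma)$ to $(m,\sigma+A\cdot z)$. The associated KG is acyclic and has $\kappa(2m+2)$ entities. By Lemma~\ref{lemAutomaton}, it does not entail $(x_{(0,0)},r,y_{(0,1)})$. Let $\tau_A$ capture the KG but not this triple. The point $\mathbf{q}_A=\tau_A(x_{(0,0)})\oplus\tau_A(y_{(0,1)})$ then lies outside one of the $N$ half-spaces. Let $F$ be a set of at least $2^m/N$ vectors $A$ for which this is the same half-space. No convex combination of the points $\mathbf{q}_A$, $A\in F$, belongs to $\eta(r)$.

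Let $\mathbf{a}_A=\tau_A(x_{(m,0)})-\tau_A(x_{(m,1)})$ and fix $z\in\{0,1\}^m$. Suppose that $\sum_{A\in F}p_A(-1)^{A\cdot z}\mathbf{a}_A=0$ for some probability vector $p$. This means that
\[
\sum_{A\in F}p_A\,\tau_A(x_{(m,A\cdot z)})=\sum_{A\in F}p_A\,\tau_A(x_{(m,1+A\cdot z)}).
\]
The KG of $A$ has a path of type $u_z$ from $x_{(0,0)}$ to $x_{(m,A\cdot z)}$ and a path of type $rv_z$ from $x_{(m,1+A\cdot z)}$ to $y_{(0,1)}$. Averaging with weights $p$ gives two chains, which by the displayed equation join into a $u_zrv_z$-chain. By Lemma~\ref{lemChains}, $\sum_Ap_A\mathbf{q}_A\in\eta(r)$, a contradiction.

Thus $0$ is outside the convex hull of the finitely many vectors $(-1)^{A\cdot z}\mathbf{a}_A$, and some $\mathbf{b}_z\in\mathbb{R}^d$ has a positive inner product with all of them. The matrix $M_{Az}=(-1)^{A\cdot z}$, with $A\in F$ and $z\in\{0,1\}^m$, has orthogonal rows of length $2^{m/2}$, so $\|M\|=2^{m/2}$. Forster's theorem gives $d^2\geq|F|\geq2^m/N$.
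\end{proof}

\subsection{Same-Generation Rule Bases}
The following lemma shows that path lengths in many graphs can be tracked on the same coordinates.

\begin{lemma}\label{lemLengths}
Let $H_1,\dots,H_K$ be directed graphs on $[n]$, with start vertices $e_1,\dots,e_K$. Let $S^j_m$ be the set of endpoints of the paths of length $m$ from $e_j$ in $H_j$, and let $d=n^2+2n+6$. There are maps $\xi_j:[n]\to\mathbb{R}^d$ and linear functions $\varphi^i_m:\mathbb{R}^d\to\mathbb{R}$ such that, for all $i,j\in[K]$, $m\geq0$ and $e,f\in[n]$:
\begin{enumerate}
\item[(i)] $\varphi^j_m(\xi_j(e))$ is $1$ if $e\in S^j_m$ and $0$ otherwise;
\item[(ii)] $\varphi^i_m(\xi_j(e))\leq0$ if $i\neq j$;
\item[(iii)] $\varphi^i_m(\xi_j(e))\leq\varphi^i_{m+1}(\xi_j(f))$ if $(e,f)$ is an edge of $H_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We recall some standard facts. A component that contains an edge has a \emph{period} $t$, the greatest common divisor of its cycle lengths. Its vertices can be given \emph{phases} in $\mathbb{Z}_t$ that increase by $1$ along every edge inside the component. Any two of its vertices are joined by paths of all sufficiently large lengths that are congruent to their phase difference.

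A component of period $t$ has at least $t$ vertices, so we can number the components of period $t$ in each $H_j$ using numbers up to $n/t$. The \emph{signature} of a vertex in such a component consists of the period, the number of the component, and the phase. A vertex that lies on no cycle has its own name as its signature. There are at most $n^2+n$ possible signatures.

There is an $M$ such that, for all $j$ and all $m\geq M$, membership in $S^j_m$ depends only on the signature. To see this, fix a component of $H_j$ of period $t$. For each path from $e_j$ into this component, subtract the phase of its endpoint from its length, and let $Z\subseteq\mathbb{Z}_t$ be the set of results. For large $m$, a vertex of the component with phase $\phi$ is in $S^j_m$ iff $m-\phi\in Z$.

Let $h_j:[n]\to\{0,\dots,n\}$ be constant on the components of $H_j$ and strictly increasing along edges between them. Let $\xi_j(e)$ be the concatenation of the one-hot vector of $e$, the one-hot vector of its signature in $H_j$, the vector $(1,j,j^2)$ and the vector $h_j(e)(1,j,j^2)$. For $m<M$, let $\chi^i_m$ sum the coordinates of the vertices in $S^i_m$. For $m\geq M$, let $\chi^i_m$ sum the coordinates of the distinct signatures that the vertices in $S^i_m$ have in $H_i$. In both cases, $\chi^i_m(\xi_j(e))\in\{0,1\}$. Using the last six coordinates, we obtain a linear function $\varphi^i_m$ with
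\[
\varphi^i_m(\xi_j(e))=\chi^i_m(\xi_j(e))+(i-j)^2\big(h_j(e)+\min(m,M)-n-M-1\big).
\]
Property (i) follows from the choice of $M$. Property (ii) holds because the last factor is at most $-1$. For $i=j$, (iii) follows from (i). Let $i\neq j$. If $m<M$, or if the edge joins different components, the second term increases by at least $1$, which gives (iii). Otherwise the second term is unchanged. If $\chi^i_m(\xi_j(e))=1$ in this case, some vertex in $S^i_m$ has the same signature in $H_i$ as $e$ has in $H_j$. That vertex has a successor in its own component. This successor lies in $S^i_{m+1}$ and has the same signature as $f$. Hence $\chi^i_{m+1}(\xi_j(f))=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmDichotomy}]
The language $L_r$ consists of the words $a_1\cdots a_m\,r\,b_m\cdots b_1$ with $m\geq0$ and $(a_i,b_i)\in B$ for all $i$.

If $B$ is not a Cartesian product, there are $(a,b),(a',b')\in B$ with $(a,b')\notin B$. Let $u_0=aa'$, $v_0=b'b$, $u_1=a'a$ and $v_1=bb'$. Then $u_zrv_z\in L_r$ for every $z$. Conversely, $u_zrv_{z'}\in L_r$ requires $|z|=|z'|$, and any position at which $z$ and $z'$ differ would pair $a$ with $b'$. The four words thus form a mirror, and Theorem~\ref{thmDense} applies.

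Now let $B=B_1\times B_2$. Enumerate as $(\cG_j,e_j,f_j)$, $j\in[K]$, all choices of a KG on $[n]$ and a triple $(e_j,r,f_j)$ that it does not entail. Apply Lemma~\ref{lemLengths} to the graphs formed by the $B_1$-edges, with start vertices $e_j$, to obtain $\xi_j$ and $\varphi^i_m$. Apply it to the graphs formed by the reversed $B_2$-edges, with start vertices $f_j$, to obtain $\xi'_j$ and $\psi^i_m$. Let $\tau_j(e)=\xi_j(e)\oplus\xi'_j(e)$, where $\varphi^i_m$ reads the first half of a vector and $\psi^i_m$ the second. The regions are defined by the following constraints on $\bx\oplus\by$, for all $i$ and $m$:
\begin{align*}
\eta(a),\ a\in B_1:&\quad \varphi^i_m(\bx)\leq\varphi^i_{m+1}(\by),\\
\eta(b),\ b\in B_2:&\quad \psi^i_m(\by)\leq\psi^i_{m+1}(\bx),\\
\eta(r):&\quad \varphi^i_m(\bx)+\psi^i_m(\by)\leq1.
\end{align*}
A relation in $B_1\cap B_2$ receives both kinds of constraints, and the remaining regions are unconstrained. All regions are closed and convex. They capture $\cP_B$, because every $arb$-chain with $(a,b)\in B$ satisfies
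\[
\varphi^i_m(\bx_0)+\psi^i_m(\bx_3)\leq\varphi^i_{m+1}(\bx_1)+\psi^i_{m+1}(\bx_2)\leq1.
\]
By (iii), $\tau_j$ captures all triples of $\cG_j$ whose relation is not $r$. A triple $(e,r,f)\in\cG_j$ satisfies the constraints with $i\neq j$ by (ii). If it violated a constraint with $i=j$, then by (i) there would be a path from $e_j$ to $f_j$ with type in $B_1^m\,r\,B_2^m\subseteq L_r$, which is impossible. Thus $\tau_j$ captures $\cG_j$. It does not capture $(e_j,r,f_j)$, which violates the constraint with $i=j$ and $m=0$.

It remains to reject triples $(e,s,f)$ with $s\neq r$ that are absent from a KG. Add two new coordinates, say with indices $1$ and $2$, and add the constraint $x_1+y_2\leq1$ to $\eta(s)$. Do this for each $s\in\cR\setminus\{r\}$, with different coordinates each time. The rules remain captured, since their head is $r$, and each $\tau_j$ is extended by zeros. To reject $(e,s,f)$, set the first new coordinate of $e$ and the second new coordinate of $f$ to $1$, and everything else to $0$. This embedding captures all triples except $(e,s,f)$. The total dimension is at most $2(n^2+2n+6)+2|\cR|$.
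\end{proof}

%**************************************************************************
\section{Beyond Closed Convex Regions}
\begin{proof}[Proof of Proposition~\ref{propBeyond}]
Let $\cG_1,\dots,\cG_K$ be all KGs on $[n]$. In both constructions, $\eta(\eqr)$ is the whole space.

For the first part, let $Q\subseteq\mathbb{R}^2$ be the convex hull of the points $\mathbf{g}_j=(j,j^2)$, each of which is an extreme point of $Q$. We use vectors $p\oplus\mathbf{g}$, where $p$ is a probability vector on $[n]$ and $\mathbf{g}\in Q$. These lie in an affine space of dimension $n+1$. Let $\eta(r)$ consist of all $(p\oplus\mathbf{g})\oplus(p'\oplus\mathbf{g})$ with the following property: if $\mathbf{g}=\mathbf{g}_j$, then $p$ and $p'$ have a coupling that is supported on the pairs $(e,f)$ for which $\cP\cup\cG_j$ entails $(e,r,f)$. This region is convex, because a convex combination with positive weights of points of $Q$ equals $\mathbf{g}_j$ only if all these points do. Along a chain, $\mathbf{g}$ is constant. The rules thus hold by gluing if $\mathbf{g}$ is one of the $\mathbf{g}_j$, and trivially otherwise. The embedding $e\mapsto\one_e\oplus\mathbf{g}_j$ captures exactly the triples entailed by $\cP\cup\cG_j$.

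For the second part, let $\Pi$ be the polytope of all $M\in[0,1]^{[n]\times\cR\times[n]}$ that satisfy
\[
M(e_0,r,e_p)\geq\sum_{t=1}^pM(e_{t-1},r_t,e_t)-(p-1)
\]
for every rule $r_1\cdots r_p\to r$ in $\cP$ and all $e_0,\dots,e_p\in[n]$. Let $\eta(r)$ be the union, over $e,f\in[n]$, of the polytopes
\[
\{(e\oplus M)\oplus(f\oplus M)\mid M\in\Pi,\ M(e,r,f)=1\},
\]
where $e$ and $f$ each occupy one real coordinate. Along a chain, $M$ is constant, so the inequalities defining $\Pi$ ensure that $\cP$ is captured. To embed $\cG_j$ exactly, map $e$ to $e\oplus M_j$, where $M_j\in\Pi$ is the indicator vector of the triples entailed by $\cP\cup\cG_j$.
\end{proof}

\end{document}
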